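# K-user D2D Coded Caching with Two Random Requesters: The Exact Tradeoff for More Files than Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study device-to-device (D2D) coded caching with $K$ users, of which two, unknown during placement, request files. The other $K-2$ users serve them, each transmitting from its own cache. Wang, Liu and Kang solved the case $K=3$, which has a single sender. We ask what is lost when the work of the server is divided among several senders. We find the optimal worst-case rate for every $K\ge3$, every number of files $N\ge K+1$ and every feasible cache size $M$, with no linearity assumption on the schemes. The tradeoff has five corner points for $K=4$, nine for $K=5$, and eight for every $K\ge6$.

Two consequences follow for $N\ge K+1$. First, the multicast saving per unit of memory is unchanged when $N/M$ is replaced by $K-N/M$, and the optimal small-cache codes are the duals of optimal large-cache codes. Second, the senders match a central server at some $M\le N/2$ if and only if $K\ge6$. We also show that the condition on $N$ is sharp: whenever $2\le N\le K$, coding across files beats the formula at some cache size.

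## I. Introduction

Coded caching [1] fills the users' memories before their requests are known, so that one later transmission can serve several users. The optimal rate is known within a factor of about two [2], but complete exact tradeoffs under arbitrary placement are rare. One of them is the two-user case [3], where for $N\ge3$ files the optimal rate is
$$R_{\rm server}(M)=\max\{2-3M/N,\;1-M/N\}.\tag{1}$$

In the D2D model of Ji, Caire and Molisch [4], the server is absent during delivery and every signal is computed from a single cache. The optimal rate under uncoded placement and one-shot delivery was found in [5]. Partially cooperative networks, where all users request but only some transmit, are treated with MDS-coded placement in [6], [7]. In hotplug coded caching [8], [9], the requesters are unknown during placement but the server remains available.

Wang, Liu and Kang [10] combined unknown requesters with D2D delivery. For three users, two of which request, they found the optimal tradeoff for all $N$. They observed that it has a uniform expression for $N\ge4$, and that the single sender is as good as a server when the cache is large. They also defined the problem with $K-s$ random requesters and $s$ senders, for which they gave three achievable points and no converse.

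We keep two requesters and let the number of senders grow. The benchmark (1) then stays fixed, and we can ask exactly when, and by how much, the senders fall short of it. The new difficulty is that two symbols worth adding together may lie in different caches.

### A. Main Contributions

1) For all $K\ge3$ and $N\ge K+1$, we determine the optimal rate-memory tradeoff. To our knowledge, the full tradeoff was previously known only for $K=3$.

2) Both directions of the proof pass through a problem with one file: the senders must deliver it to one user while revealing as little as possible to another. This resembles secure distributed storage [11], and we show that its linear solutions are closed under duality.

3) For $N\ge K+1$, we find all cache sizes at which the senders attain (1). For $2\le N\le K$, we show that the formula fails.

Two tools in the converse are borrowed. Conditioning on one file follows [3], [10]. Conditionally independent copies go back to Zhang and Yeung [12], and were recently used by Tian [13] for regenerating codes.

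## II. System Model

We use the model of [10, Section V-C] with $s=K-2\ge1$ senders. The files $W_1,\dots,W_N$ are independent and uniform, with $F$ bits each. User $k\in[K]=\{1,\dots,K\}$ stores a function $Z_k$ of the files, of at most $MF$ bits. We write $\mu=M/N$ and normalize entropies by $F$.

In the delivery phase, two users $j\ne l$ request $W_{d_j}$ and $W_{d_l}$. The request vector $D$ is known to all. Each sender $i\in S=[K]\setminus\{j,l\}$ broadcasts a function $X_i^D$ of $Z_i$, of $R_i^DF$ bits. With $X^D=(X_i^D)_{i\in S}$, we require
$$H(W_{d_j}\mid Z_j,X^D)=H(W_{d_l}\mid Z_l,X^D)=0.$$

The rate of a scheme is $R=\max_D\sum_iR_i^D$, and $R^*(M)$ is its infimum over all schemes and all $F$. Any $K-1$ caches must determine the library, so the problem is feasible only if $\mu\ge1/(K-1)$.

### A. Symmetric schemes

A scheme is *symmetric* if all joint entropies of files, caches and signals are invariant under relabelling the users and the files. The following observation is from [3], [10].

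**Lemma 1.** *Every scheme can be replaced by a symmetric scheme with the same $M$ and no larger rate.*

*Proof.* Run the $K!\,N!$ relabelled versions of the scheme on independent segments of the files. Relabelling only permutes the segments. The rate for each request vector is an average of rates of the original scheme. ∎

## III. Main Results on the K-user D2D Coded Caching with Two Random Requesters

Define the linear forms
$$L_1(m,v)=v,\qquad L_2(m,v)=\frac{(s-1)v+sm}{2s},$$
and, for $K\ge5$ only,
$$L_3(m,v)=\frac{(s^2-2s-1)v+s(s+1)m}{2(s^2-1)},\qquad
L_4(m,v)=\begin{cases}\dfrac{v+18m}{21},&K=5,\\[2mm] m,&K\ge6.\end{cases}$$
Let $\Gamma_K(m,v)$ be the minimum of the forms defined for the given $K$.

**Theorem 1.** *Let $K\ge3$, $N\ge K+1$ and $1/(K-1)\le\mu\le1$. Then*
$$R^*(M)=2(1-\mu)-\Gamma_K\big(\mu,\ \min\{1-\mu,\ (K-1)\mu-1\}\big).\tag{2}$$
*The corner points are*
$$(\mu,R)=\Big(\frac{m}{m+u},\ \frac{2u-\gamma}{m+u}\Big),\tag{3}$$
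*where $(m,u,\gamma)$ runs over the triples of Table I and their duals $(m,\,sm-u,\,\gamma)$.*

**Table I.** Triples $(m,u,\gamma)$, with $m_s=s(s^2-2s-1)/2$ and $u_s=s(s^2-s-2)/2$.

| $K$ | Triples |
|---|---|
| $3$ | $(1,0,0),\ (2,1,1)$ |
| $4$ | $(1,0,0),\ (3,2,2),\ (4,4,3)$ |
| $5$ | $(1,0,0),\ (4,3,3),\ (10,12,9),\ (13,18,12),\ (14,21,13)$ |
| $\ge6$ | $(1,0,0),\ (s+1,s,s),\ (s^2+1,s^2+s,s^2),\ (m_s,u_s,m_s)$ |

Section IV contains the proof.

**Remark 1.** For $K=3$, Theorem 1 is the case $N\ge4$ of [10, Theorem 1]. For $K=4$, the corner points $(\mu,R)$ are
$$(\tfrac13,\tfrac43),\quad(\tfrac37,\tfrac67),\quad(\tfrac12,\tfrac58),\quad(\tfrac35,\tfrac25),\quad(1,0).$$
At $\mu=1/2$, the scheme of [10, Theorem 3] has rate $9/10$ for $K=4$, against the optimal $5/8$. As $K$ grows with $N\ge K+1$, its rate at $\mu=1/2$ tends to $1$, while the optimum tends to $1/2$.

**Remark 2.** Serving the requesters separately costs $2(1-\mu)$. By (2), the saving per unit of $\mu$ is
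$$\frac{2(1-\mu)-R^*(M)}{\mu}=\Gamma_K\Big(1,\ \min\Big\{\frac NM,\ K-\frac NM\Big\}-1\Big).$$
It is therefore symmetric about $N/M=K/2$. Its maximum is $1/2$, $3/4$ and $13/14$ for $K=3,4,5$, and it is $1$ for $K\ge6$.

**Remark 3.** The optimal schemes are linear and encode each file separately. The triple $(s+1,s,s)$ has the cache and file sizes of the minimum-bandwidth regenerating code of [14] with $k=2$ and $d=K-1$.

## IV. Proof of Theorem 1

### A. Achievability

We work over a finite field $\mathbb F$ of characteristic two. A choice is *generic* if it avoids the zeros of finitely many nonzero polynomials. Such choices exist when $\mathbb F$ is large enough.

**Definition 1.** In an *$(m,u,\gamma)$-code*, each user stores $m$ linear functions, called symbols, of a file $w\in\mathbb F^{m+u}$. For each ordered pair $(j,l)$, the users in $S$ form a list $Y^{jl}$ of $u$ symbols in total. Each of these is a linear combination of the symbols stored by one sender. We require:

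- (C1) $Y^{jl}$ and the symbols of User $l$ determine $w$.
- (C2) $Y^{jl}$ spans at most $u-\gamma$ dimensions modulo the symbols of User $j$.

By (C1), the symbols of each user are independent, and so are those of $Y^{jl}$. Thus (C2) says that $Y^{jl}$ and the symbols of User $j$ have a common kernel of dimension at least $\gamma$.

#### 1) From codes to schemes, and duality

**Lemma 2.** *An $(m,u,\gamma)$-code achieves the point (3) for every $N$.*

*Proof.* By (C2), we can select $u-\gamma$ symbols of $Y^{jl}$ which, with the symbols of User $j$, determine the other $\gamma$. Call the selected symbols *plain* and the others *paired*. Replace the code by the direct sum of its $K!$ relabelled copies. This preserves (3), and all senders now have the same number of paired symbols, for all ordered pairs.

Store every file with this code. The senders transmit the plain symbols of $Y^{jl}(W_{d_l})$ and of $Y^{lj}(W_{d_j})$. Each sender also matches its paired symbols in the two lists and transmits their differences. This takes $2(u-\gamma)+\gamma$ symbols.

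User $j$ computes the paired symbols of $Y^{jl}(W_{d_l})$ from the plain ones and its cache. It removes them, obtains all of $Y^{lj}(W_{d_j})$, and decodes by (C1). User $l$ does the same. ∎

**Lemma 3.** *If an $(m,u,\gamma)$-code exists, so does an $(m,sm-u,\gamma)$-code.*

*Proof.* The stored words form a subspace $C\subseteq E_1\oplus\dots\oplus E_K$ of dimension $m+u$, where $E_k=\mathbb F^m$. Fix $(j,l)$. Let $\Pi_i\subseteq E_i$ be the kernel of the map applied by sender $i$, and put $\Pi=\bigoplus_{i\in S}\Pi_i$, so that $\dim\Pi=sm-u$. The two conditions read
$$C\cap(E_j\oplus\Pi)=0,\qquad\dim\big(C\cap(E_l\oplus\Pi)\big)\ge\gamma.$$

In each intersection, the dimensions of the two spaces add up to $Km$. For such spaces, $\dim(A\cap A')=\dim(A^\perp\cap A'^\perp)$. Put $\Pi'=\bigoplus_{i\in S}\Pi_i^\perp$, with $\Pi_i^\perp$ taken inside $E_i$. Then
$$C^\perp\cap(E_l\oplus\Pi')=0,\qquad\dim\big(C^\perp\cap(E_j\oplus\Pi')\big)\ge\gamma.$$
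These are (C1) and (C2) for $C^\perp$ and the pair $(l,j)$, when sender $i$ applies a map with kernel $\Pi_i^\perp$. The senders form $sm-u$ symbols, and $\dim C^\perp=m+(sm-u)$. ∎

#### 2) A construction for all K

The $(1,0,0)$-code stores the file everywhere. The next lemma gives all but two of the other triples.

**Lemma 4.** *Each row of Table II yields an $(m,u,\gamma)$-code.*

**Table II.**

| Range | $(n_1,n_2,n_3)$ | $\beta$ | $b$ | $(m,u,\gamma)$ |
|---|---|---|---|---|
| $s\ge1$ | $(s,0,0)$ | $1$ | $1$ | $(s+1,s,s)$ |
| $s\ge3$ | $(0,s,0)$ | $1$ | $s+1$ | $(s^2+1,s^2+s,s^2)$ |
| $s=3$ | $(0,3,1)$ | $1$ | $6$ | $(13,18,12)$ |
| $s\ge4$ | $(0,s(s-3)/2,1)$ | $0$ | $(s^2-s-2)/2$ | $(m_s,u_s,m_s)$ |

*Proof.* Every row satisfies
$$u=\sum_tn_t\binom{s+1}{t-1}=sb,\qquad\gamma=\sum_tn_t\binom s{t-1}=m-\beta,\qquad b=\beta+n_2+(s-1)n_3.$$
Put $B=m+u$. For each $T\subseteq[K]$ with $1\le|T|\le3$, choose $n_{|T|}$ generic vectors in $\mathbb F^B$ and label them $T$. Let $O_k$ be the span of the $u$ vectors whose labels contain $k$. User $k$ stores $w$ modulo $O_k$, which takes $m$ symbols.

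Fix $(j,l)$. Let $A$ be the span of the $\gamma$ vectors whose labels contain $j$ but not $l$. Exactly $b-\beta$ of these labels, counted with multiplicity, contain a given $i\in S$. Hence $A+O_i$ has $\gamma+u-(b-\beta)=B-b$ generators. Sender $i$ forms $w$ modulo $A+O_i$, which takes $b$ symbols. Since $A\subseteq O_j$, (C2) holds.

For (C1), consider the equations $z=z_i$ for $i\in S$, with $z\in O_l$ and $z_i\in A+O_i$. In terms of the coefficients of the generators, there are $sB$ equations in $u+s(B-b)=sB$ unknowns. Condition (C1) holds if this system is nonsingular. Its determinant is a polynomial in the labelled vectors, so one nonsingular choice for this pair $(j,l)$ is enough.

Write $\mathbb F^B=A\oplus G_0\oplus\bigoplus_{i\in S}G_i$, with $\dim G_0=\beta$ and $\dim G_i=b$. Choose each vector with label $T$ that is not a generator of $A$ generically in $G_0\oplus\bigoplus_{i\in S\setminus T}G_i$. We claim:

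- (a) For each $i\in S$, those of these vectors with $i\in T$ form a basis of $G_0\oplus\bigoplus_{i'\in S\setminus\{i\}}G_{i'}$.
- (b) Those with $l\in T$ project onto a basis of $\bigoplus_{i\in S}G_i$.

Given the claim, $\bigcap_i(A+O_i)=A\oplus G_0$ meets $O_l$ trivially, and the system is nonsingular.

Both statements concern a square matrix whose entries are zeros or independent indeterminates. By the Frobenius–König theorem, such a matrix of order $n$ is nonsingular unless it has a $p\times q$ zero submatrix with $p+q>n$. A row has no zero in $G_0$, and it vanishes on the blocks $G_{i'}$, $i'\in I$, exactly when its label contains $I$. For $|I|=1$ and $|I|=2$, the number of such rows is $b-\beta$ and $n_3$ in (a), and $b-\beta+n_3$ and $n_3$ in (b). For $|I|\ge3$ there are none.

For the first row of Table II, all these counts vanish. For the other rows, we need
$$b-\beta\le\beta+(s-2)b,\quad n_3\le\beta+(s-3)b,\quad b-\beta+n_3\le(s-1)b,\quad n_3\le(s-2)b.$$
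These hold because $s\ge3$ and $n_3\le1\le b$, and because $n_3\le\beta$ when $s=3$. ∎

#### 3) The central points for K = 4 and K = 5

**Lemma 5.** *There is a $(4,4,3)$-code for $K=4$ and a $(14,21,13)$-code for $K=5$.*

*Proof.* Let $K=4$. The file consists of six symbols $e_{ab}$, one for each pair of users, and two symbols that are encoded into $z_1,\dots,z_4$ by a $[4,2]$ MDS code. User $a$ stores $z_a$ and the three symbols $e_{ab}$.

By relabelling, take $(j,l)=(1,2)$, and write $z_1=\alpha z_3+\alpha'z_4$. Users 3 and 4 form
$$(e_{13},\ \alpha z_3+e_{34})\qquad\text{and}\qquad(e_{14},\ \alpha'z_4-e_{34}).$$
User 2 obtains $z_1$, hence every $z_a$, hence $e_{34}$, and so the whole file. Modulo the symbols of User 1, the list spans one dimension.

The code for $K=5$ is constructed in Appendix A. ∎

In each row of Table I, the $t$-th and $(t+1)$-th triples both satisfy $\gamma=L_t(m,u)$. Their duals satisfy $\gamma=L_t(m,sm-u)$. For $K\le5$, the last triple is its own dual. For $K\ge6$, the last triple and its dual both satisfy $\gamma=m=L_4$.

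Lemmas 2–5 and memory sharing therefore achieve a polygonal path from $\mu=1$ to $\mu=1/(K-1)$. Each of its segments lies on a line
$$R=2(1-\mu)-L_t(\mu,v),\qquad v=1-\mu\ \text{ or }\ v=(K-1)\mu-1.\tag{4}$$
Each $L_t$ is nondecreasing in $v$, so the right side of (2) is the maximum of these lines. It remains to show that every line (4) is a lower bound.

### B. Converse

Take a symmetric scheme of rate $R$. Write $H_1$ and $I_1$ for entropy and mutual information conditioned on $W_1$, and let $W$ be the whole library.

For an ordered pair $(j,l)$, let $D_n$ be the request vector with $d_j=1$ and $d_l=n$. Put
$$Y_i^{jl}=(X_i^{D_n})_{n=2}^N,\qquad Y^{jl}=(Y_i^{jl})_{i\in S}.$$
Then $Y_i^{jl}$ is a function of $Z_i$, and
$$H_1(W\mid Z_l,Y^{jl})=0.\tag{5}$$
This is a possibly nonlinear version of Definition 1, with $(W_2,\dots,W_N)$ as the file. Define
$$B=N-1,\qquad m=H_1(Z_k),\qquad u=B-m,\qquad\bar u=sm-u=(K-1)m-B,$$
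$$f=H_1(Y^{jl}\mid Z_j),\qquad\gamma=H_1(W\mid Z_j,Y^{jl})=u-f.$$
By symmetry, these quantities do not depend on the indices. Finally, put
$$x=m-\gamma,\qquad\Delta(v)=\frac{s-1}{s}\,v+m-2\gamma.$$

**Lemma 6.** *We have $x\ge0$. For both $v=u$ and $v=\bar u$,*
$$\gamma\le v,\qquad\Delta(v)\ge0,\tag{6}$$
$$v\le m+(s-1)x+\binom s2\Delta(v)\quad\text{if }s\ge3,\tag{7}$$
$$v\le m+3x+2\Delta(v)\quad\text{if }s=3.\tag{8}$$

The proof is in Appendix B. Solved for $\gamma$, (6) gives $\gamma\le L_1(m,v)$ and $\gamma\le L_2(m,v)$, and (7) gives $\gamma\le L_3(m,v)$. The bound $\gamma\le L_4(m,v)$ is (8) for $K=5$, and is $x\ge0$ for $K\ge6$.

Each form is $L_t=pv+qm$ with $p,q\ge0$ and $p+q\le1$. Hence each of these bounds reads
$$f\ge B-m-L_t(m,v)=\kappa B-\lambda m,\tag{9}$$
for constants $\kappa,\lambda$. Here $\lambda=1-p+q$ if $v=u$, and $\lambda=1+(K-1)p+q$ if $v=\bar u$. In both cases $0\le\lambda\le K$.

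Let $\tau=I(W_1;Z_j)$. Independence and symmetry of the files give $N\tau\le H(Z_j)\le M$, so $\tau\le\mu$. Also $m=H(Z_j)-\tau\le M-\tau$. User $j$ decodes $W_1$ from every $X^{D_n}$, so
$$f\le\sum_{n=2}^N\big[H(X^{D_n}\mid Z_j)-H(W_1\mid Z_j)\big]\le(N-1)(R-1+\tau).$$
Substituting in (9),
$$\kappa(N-1)\le(N-1)(R-1+\tau)+\lambda(N\mu-\tau).$$
Since $N-1\ge K\ge\lambda$, the right side is nondecreasing in $\tau$, and we may replace $\tau$ by $\mu$. This gives $R\ge1-\mu+\kappa-\lambda\mu$, whose right side is that of (4). Theorem 1 is proved. ∎

## V. Discussions

### A. When the senders can replace the server

**Corollary 1.** *Let $N\ge K+1$ and $1/(K-1)\le\mu\le1$. Then $R^*(M)=R_{\rm server}(M)$ if and only if either $\mu\ge\frac{K-1}{2K-3}$, or $K\ge6$ and*
$$\frac{s^2-2s-1}{(s+1)(s^2-3s+1)}\le\mu\le\frac{s^2-2s-1}{2s^2-3s-3}.\tag{10}$$

*Proof.* The saving $2(1-\mu)-R^*(M)$ is at most $\min\{1-\mu,\mu\}$, and (1) is attained exactly when equality holds. Among the corner triples, $\gamma=u$ holds only for $(1,0,0)$ and $(s+1,s,s)$. The equality $\gamma=m$ holds only for $(m_s,u_s,m_s)$ and its dual. The two segments joining these points are the stated intervals. ∎

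For $K=6$, the interval (10) is $[7/25,\,7/17]$. As $K$ grows, its endpoints tend to $0$ and $1/2$. For every $K$, the senders remain strictly worse than the server at $\mu=1/2$.

### B. The condition on the number of files

For $K=3$, the point $(M,R)=(\frac{4N-1}6,\frac12)$ of [10] beats (2) when $N\in\{2,3\}$. Its placement stores sums across files, a device also used in [15]. The idea extends to every $K$.

**Theorem 2.** *If $K\ge3$ and $2\le N\le K$, then $R^*(M)$ is strictly smaller than the right side of (2) for some feasible $M$.*

*Proof.* Take the dual of the $(s+1,s,s)$-code and symmetrize it as in Lemma 2. The result is an $(m,u,\gamma)$-code with $\gamma=(K-1)m-B$, where $B=m+u$. Every sender has at least two paired symbols in each list.

Let $U_k$ be the span of the symbols of User $k$. Choose a generic linear form $\ell_k$ on $U_k$, and $\rho_k\in U_k$ with $\ell_k(\rho_k)=1$. User $k$ stores a basis of $\ker\ell_k$ evaluated on every file, and the differences $\rho_k(W_n)-\rho_k(W_1)$ for $n\ge2$. This takes $Nm-1$ symbols. The user can compute $\varphi(W_n)-\varphi'(W_{n'})$ whenever $\ell_k(\varphi)=\ell_k(\varphi')$. One value $\varphi(W_n)$ with $\ell_k(\varphi)\ne0$ restores its original cache.

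In each list $Y^{jl}$, sender $i$ scales one paired symbol to have $\ell_i=1$. It subtracts multiples of this symbol from its other symbols to put them in $\ker\ell_i$. The plain symbols still span the list modulo $U_j$. Indeed, this is a maximal-rank condition, and it holds for forms $\ell_i$ that make all the subtracted multiples zero.

Deliver as in Lemma 2, matching the two scaled symbols at each sender. All signals are then computable. In addition, one sender transmits one of its other pairs as two separate symbols, instead of their difference.

Consider the separate symbol from $Y^{jl}$. It equals a combination of plain symbols plus some $\varphi\in U_j$, and $\varphi\ne0$ because the list is independent. This $\varphi$ can be chosen as a rational function of the senders' forms alone, so generically $\ell_j(\varphi)\ne0$. User $j$ thus learns $\varphi(W_{d_l})$ and restores its cache. So does User $l$, and both decode as before.

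We have achieved $M=(Nm-1)/B$ with rate $(2u-\gamma+1)/B$. At this $M$, the right side of (2) is at least
$$3-(K+1)\mu=\frac{2u-\gamma}B+\frac{K+1}{NB},$$
which is larger when $N\le K$. ∎

## VI. Conclusions

We determined the optimal tradeoff of $K$-user D2D coded caching with two random requesters for all $N\ge K+1$, and showed that this threshold is sharp. In this range, duality of linear codes carries large-cache optima to small-cache optima, and the senders match a server on an interval below $M=N/2$ exactly when there are at least four of them. The full tradeoff for $K\ge4$ and $2\le N\le K$ is left open, as is the existence of a similar duality for three or more requesters.

## Appendix A: Proof of Lemma 5 for K = 5

#### 1) Placement

For each $a\in[5]$, take a space $V_a=\mathbb F^7$ and twelve generic vectors in it, three for each $b\ne a$. Any seven of the twelve are independent. Let $V_{ab}\subset V_a$ be the span of the three vectors for $b$, and let $t_{ab}$ be the first of them.

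For each of the ten pairs $ab$, put $r_{ab}=\alpha_{ab}t_{ab}+\alpha_{ba}t_{ba}$ with generic coefficients. Define
$$V=\Big(\bigoplus_aV_a\Big)\Big/\operatorname{span}\{r_{ab}\},$$
and let $Q_{ab}$ be the image of $V_{ab}\oplus V_{ba}$ in $V$. For a graph $G$ on $[5]$, given by its edges, let $\mathcal L(G)$ be the space of functionals on $V$ that vanish on $Q_{ab}$ for all $ab\notin G$. Note that $\mathcal L(G)\cap\mathcal L(G')=\mathcal L(G\cap G')$.

The component of such a functional on $V_a$ lies in a space of dimension $0,0,1,4,7$ when $a$ has degree $0,1,2,3,4$, respectively. Each edge $ab\in G$ adds the condition of vanishing on $r_{ab}$.

These conditions are independent if the edges can be assigned to endpoints so that vertices of degree one receive none and vertices of degree two receive at most one. To see this, specialize the coefficient at the assigned endpoint to $1$ and the other to $0$, and use the independence of any seven vectors. Such an assignment exists for each graph below.

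| $G$ | $\dim\mathcal L(G)$ |
|---|---|
| triangle | 0 |
| star with three edges | 1 |
| star with three edges, two leaves joined | 2 |
| star with four edges | 3 |
| star with four edges, two leaves joined | 4 |
| complete graph on four vertices, less one edge | 5 |
| complete graph on four vertices | 10 |
| complete graph on five vertices, less one edge | 20 |
| complete graph on five vertices | 25 |

Thus $\dim V=25$ and $\dim Q_{ab}=5$. Let $U_a=\mathcal L(G)$ for $G$ the complete graph on $[5]\setminus\{a\}$. By the table,
$$\dim U_a=10,\qquad U_a\cap U_b=0,\qquad U_a\oplus U_b=Q_{ab}^\perp.\tag{11}$$

The file consists of a vector in $V$ and ten symbols $e_{ab}$, one for each pair. User $a$ stores the values of $U_a$ and the four symbols $e_{ab}$. Hence $m=14$ and $m+u=35$.

#### 2) Three spanning properties

By relabelling, take $(j,l)=(1,2)$. Write $\{i,i',i''\}=\{3,4,5\}$ and define
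$$\Psi=\mathcal L(12,23,24,25),\qquad P_i=\mathcal L(12,2i',2i'',i'i'')\subset U_i,$$
$$J_i=\mathcal L(23,24,25,i'i'')\subset U_1,\qquad\Lambda_i=\mathcal L(23,24,25,ii',ii'')=U_1\cap(U_{i'}\oplus U_{i''}).$$
Their dimensions are $3,2,2,5$. Put $P=\sum_iP_i$ and $J=\sum_iJ_i$.

**(i) $\Psi+J\subseteq P$ and $\dim J=4$.**

For $a\ne2$, let $\psi_a$ span the line $\Psi\cap U_a$. The space $\Psi$ is the dual of $V_2/\operatorname{span}\{t_{2a}\}$, and $\psi_a$ annihilates the image of $V_{2a}$. These images are four generic planes in a three-dimensional space, so any three $\psi_a$ span $\Psi$. As $\psi_i\in P_i$, we get $\Psi\subseteq P$.

Next, $\Psi\cap P_i$ is a line. So $\Psi+P_i$ is the whole four-dimensional space $\mathcal L(12,23,24,25,i'i'')$, which contains $J_i$. Finally, each $J_i$ contains $\psi_1$, and $J_i$ is the only one of the three that does not vanish on $Q_{i'i''}$. Hence $\dim J=4$.

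**(ii) $\Lambda_3+\Lambda_4+\Lambda_5=U_1$.**

Restriction of $U_1$ to $Q_{34}$ has kernel $\Lambda_5$. It therefore suffices that $\Lambda_3+\Lambda_4$ restricts onto $Q_{34}^*$. The restrictions of $\Lambda_4$ and $\Lambda_3$ have kernels $J_3$ and $J_4$, so both images have dimension three. They vanish, respectively, on the planes
$$V_{34}\cap(V_{31}+V_{35})\qquad\text{and}\qquad V_{43}\cap(V_{41}+V_{45}).$$
The first plane does not contain $t_{34}$, so $r_{34}$ is not in the sum of the planes. They therefore remain independent in $Q_{34}$. The two images are their full annihilators, and so span $Q_{34}^*$.

Now choose generic $\theta_i,\theta_i'\in\Lambda_i$. Since $\Lambda_i$ contains the three-dimensional space $J_{i'}+J_{i''}$, (ii) shows that
$$J\text{ and the six functionals }\theta_i,\theta_i'\text{ span }U_1.\tag{12}$$
Write $\theta_i=\theta_{i,i'}+\theta_{i,i''}$ with $\theta_{i,a}\in U_a$, and split $\theta_i'$ in the same way.

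**(iii) The restrictions of $\Psi$ and of the $\theta_{i,a}$ span $Q_{12}^*$.**

The functional $\theta_{5,3}=\theta_5-\theta_{5,4}$ lies in $U_3$ and vanishes on $Q_{14}$. By (11) and the table, $\theta_5\mapsto\theta_{5,3}$ is a bijection from $\Lambda_5$ to $\mathcal L(12,15,24,25,45)$. Assigning all five edges to the vertices 2 and 5 shows that the members of this space that vanish on $V_1$ form a subspace of dimension $9-5=4$. Hence, for generic $\theta_5$, the component of $\theta_{5,3}$ on $V_1$ spans the annihilator of $V_{13}+V_{14}$.

In the same way we obtain the annihilator of $V_{1i'}+V_{1i''}$ for each $i$. These three functionals are independent, since only the $i$-th is nonzero on $V_{1i}$. They remain independent on the generic three-dimensional space $V_{12}$. The space $\Psi$ vanishes on $V_1$, and its restriction to $Q_{12}$ has rank two, the kernel being spanned by $\psi_1$. The total rank is five.

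#### 3) The list $Y^{12}$

Sender $a\in\{3,4,5\}$ forms seven symbols:

- the symbol $e_{1a}$ and a basis of $P_a$;
- for each of the two indices $i\in\{3,4,5\}\setminus\{a\}$, the symbols $\theta_{i,a}$ and $\theta'_{i,a}\pm e_{i'i''}$, where senders $i'$ and $i''$ use opposite signs.

Modulo the symbols of User 1, the space $P$ has dimension at most $6-4=2$ by (i). The pieces of the $\theta_i$ contribute at most three dimensions, and so do the masked pieces of the $\theta_i'$. The total is at most $8=21-13$, which is (C2).

User 2 adds the pieces to obtain every $\theta_i$ and $\theta_i'$. By (i) and (12) it knows $U_1$, and hence $Q_{12}^\perp$ by (11). By (iii) it knows all of $V^*$. It then unmasks $e_{34},e_{35},e_{45}$. The remaining $e_{ab}$ are sent or stored, which proves (C1).

Only finitely many generic conditions were used, so one placement serves all twenty ordered pairs. ∎

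## Appendix B: Proof of Lemma 6

#### 1) Preliminaries

Write $Y=Y^{jl}$ and $Y_i=Y_i^{jl}$ when the pair is clear, and $Z_S=(Z_i)_{i\in S}$. Define
$$b=H_1(Y_i),\qquad\beta=I_1(Z_j;Z_l),\qquad\bar\beta=H_1(W\mid Z_S),\qquad g=H_1(W\mid Z_j,Z_l).$$
By symmetry, $\bar\beta$ is the entropy of $W$ given $W_1$ and any $s$ caches. We claim that
$$sb\ge u,\qquad g=f-(x-\beta),\qquad\beta\le x,\qquad\bar\beta\le x.\tag{13}$$

The first follows from (5). The second is $g=B-2m+\beta$. By (5), $g\le f$, which gives the third and also $x\ge0$. For the last, $(Z_j,Z_S)$ determines $W$ and $Y$ is a function of $Z_S$. Hence
$$\bar\beta+\gamma=H_1(Z_j\mid Z_S)+\gamma\le H_1(Z_j\mid Y)+\gamma=H_1(W\mid Y)\le m,$$
where the final step uses (5).

#### 2) The case $v=u$

Clearly $\gamma\le u$. Write $\Delta=\Delta(u)=f-u/s+x$. For $i\in S$, put $\varepsilon=H_1(Y\mid Z_j,Z_i)$. Then
$$0\le\varepsilon\le f-H_1(Y_i\mid Z_j)\le f-b+\beta\le\Delta-(x-\beta),\tag{14}$$
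which proves (6).

Fix $j=K$ and write $E_l=Y^{Kl}$ for $l\in[s+1]$. By (5),
$$H_1(E_l\mid E_{<l},Z_K)\ge H_1(W\mid E_{<l},Z_K,Z_l)\ge g-(l-1)\varepsilon.\tag{15}$$
Sum over $l$, and use (13), (14) and $\binom{s+1}2\ge s+1$:
$$u\ge(s+1)g-\binom{s+1}2\varepsilon\ge(s+1)f-\binom{s+1}2\Delta.$$
Since $sf=s\Delta+u-sx$, this says $f\le sx+\binom s2\Delta$. As $u=f+m-x$, we obtain (7).

Let $s=3$ and $E=(E_1,E_2)$. We use (15) and the standard inequality $H(E)\le H(E|A)+H(E|A')+I(A;A')$, conditioned on $(W_1,Z_5)$:
$$2g-\varepsilon\le H_1(E\mid Z_5)\le4\varepsilon+I_1(Z_3;Z_4\mid Z_5)=4\varepsilon+u-2g+\bar\beta.$$
By (13) and (14), $u+x\ge4g-5\varepsilon\ge4f-5\Delta$. Substituting $3f=3\Delta+u-3x$ gives $f\le4x+2\Delta$, which is (8).

#### 3) The case $v=\bar u$

Define
$$c=H_1(Z_i\mid Y_i)=m-b,\qquad\sigma=\bar u/s-c,\qquad\eta=(s-1)c+\bar\beta-\gamma.$$
By (13),
$$\sigma\ge0,\qquad\eta\le\Delta(\bar u)-(s-1)\sigma.\tag{16}$$
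Given $(Z_j,Y)$, each sender's cache has entropy at most $c$. Revealing all $s$ of these caches gives $\gamma\le sc\le\bar u$. Revealing $s-1$ of them gives $\gamma\le(s-1)c+\bar\beta$, so $\eta\ge0$. This proves (6).

Now let $s\ge3$. Fix two users $l$ and $i$, and number the others $1,\dots,s$. Write $Z=Z_i$. For $k\in[s]$, let
$$T_k=Y_i^{kl},\qquad A_k=(Z_a)_{a\in[s]\setminus\{k\}}.$$
Each $T_k$ is a function of $Z$. We claim that
$$I_1(Z;A_k\mid T_j)\le\eta\quad(k\ne j),\qquad I_1(Z;A_j\mid T_j)\ge c-x.\tag{17}$$

For $k\ne j$, the tuple $A_k$ consists of $Z_j$ and the caches of $s-2$ senders of the pair $(j,l)$. Revealing first $A_k$ and then $Z$ gives
$$\gamma\le(s-2)c+H_1(Z\mid A_k,T_j)+\bar\beta,$$
which is the first claim.

For the second, $(A_j,Z)=Z_S$, and $(A_j,T_j)$ determines $Y$. Therefore
$$H_1(Z\mid A_j,T_j)=H_1(W\mid Y)-H_1(A_j\mid Y)-\bar\beta.$$
Here $H_1(W\mid Y)\le m$. Also $\gamma\le H_1(A_j\mid Y)+\bar\beta$, because $(A_j,Z_j)$ consists of $s$ caches. Hence $H_1(Z\mid A_j,T_j)\le x$, which proves (17).

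Construct $A_1',\dots,A_{s-1}'$ to be conditionally independent given $(W_1,Z)$, with each $(W_1,Z,A_k')$ distributed as $(W_1,Z,A_k)$. Conditional independence and (17) give, for $k\le s$,
$$I_1(Z;A'_{<k}\mid T_k)\le\sum_{a<k}I_1(Z;A_a\mid T_k)\le(k-1)\eta.\tag{18}$$
Since $T_k$ is a function of $Z$, for $k\le s-1$ we get
$$\begin{aligned}I_1(Z;A_k'\mid A'_{<k})&\ge I_1(Z;A_k'\mid A'_{<k},T_k)\\&=I_1(Z;A'_{\le k}\mid T_k)-I_1(Z;A'_{<k}\mid T_k)\\&\ge c-x-(k-1)\eta.\end{aligned}\tag{19}$$
On the other hand, (18) with $k=s$ gives
$$I_1(Z;A'_{<s})\le H_1(T_s)+(s-1)\eta=m-c+(s-1)\eta.\tag{20}$$
Summing (19) and comparing with (20),
$$sc\le m+(s-1)x+\binom s2\eta.$$
Now use $\bar u=sc+s\sigma$ and (16). Since $\binom s2(s-1)\ge s$ for $s\ge3$, we obtain (7).

Finally, let $s=3$. The term $k=1$ in (19) can be computed exactly:
$$I_1(Z;A_1)=m+(2m-\beta)-(B-\bar\beta)=\bar u-m-\beta+\bar\beta.$$
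Adding (19) for $k=2$ and comparing with (20),
$$\bar u\le2m+\beta+x+3\eta-2c-\bar\beta=m+2x+\beta+2\eta.$$
By (13) and (16), this gives (8). ∎
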